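# Worst-Agent Overshoot of the Prediction-Correction Method for Distributed Consensus Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized optimization methods are usually analysed in a norm that sums over all agents, although each agent uses only its own iterate. This paper asks how far a single agent can stray under the projection-based prediction-correction method (PPCM) when all $N$ agents start within distance one of their private minimizers. For PPCM with its default parameters, on a least-squares problem of condition number one, the worst case over all networks is $N^{\gamma_*+o(1)}$, where $\gamma_*=(2-\sqrt2)/4$. This follows from a formula for the overshoot exponent of a general stationary linear method. The same constant is a barrier: no exact stationary linear method with one gradient or proximal evaluation per iteration has a smaller exponent for all curvatures, whatever its memory and number of communication rounds. Gradient tracking attains the barrier. Finally, on arbitrary smooth strongly convex problems, PPCM with small steps improves by a power of $N$ on the factor $\sqrt N$ that norm equivalence costs.

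## I. Introduction

In sensor networks, power systems and machine learning, many devices minimize a sum of private costs by exchanging messages with their neighbours. Each device often acts on its own estimate while the computation is running. The largest individual error then matters as much as the total error.

Long [1] proposed PPCM for this task and compared it with the weighted averaging gradient method of Nedić, Ozdaglar and Parrilo [2]. The analysis in [1] concerns a norm of the whole network's state. Yet each agent selects its step from the behaviour of its gradient near its own iterate, and applies its own stopping test. It is therefore natural to ask whether the individual iterates stay in a region that is independent of the size of the network. A feature of PPCM turns out to decide the answer: its constraint matrix is the graph Laplacian itself, so its slow dynamics is governed by the *square* of the Laplacian.

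Exact methods with constant steps include EXTRA of Shi et al. [3] and the gradient tracking method DIGing of Nedić et al. [4]. Sundararajan et al. [5] studied such methods through state-space models, and Tian et al. [6] recently found exact worst-case rates for gradient tracking. Passing from a Euclidean estimate to a single agent costs a factor $\sqrt N$, and we know of no smaller exponent, valid on all networks, for PPCM or DIGing. Instability in the maximum norm is classical for difference schemes; see Thomée [7]. Tegling et al. [8] showed that higher-order consensus can lose stability as a network grows, and Hansson and Tegling [9] designed formations with size-independent transients. Closest to our question, Gregorio and Mugnolo [10] proved that the squared Laplacian of a connected unweighted graph generates maximum-norm contractions only if the graph is complete.

This paper determines the size of the overshoot. Theorem 4.3 gives its exponent for general stationary linear methods. Theorems 4.4 and 4.5 establish the sharp barrier
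$$\gamma_*=\frac{2-\sqrt2}{4}=0.146\ldots$$
Theorem 5.2 shows that PPCM has this exponent, and Theorem 5.4 treats heterogeneous nonquadratic costs. The lower bounds use networks modelled on homogeneous trees, whose $\ell^p$ spectra are ellipses [11]. The upper bounds rest on the sector angle of Liskevich and Perelmuter [12] and the multiplier theorem of Carbonaro and Dragičević [13]. The nonlinear argument borrows the interpolation idea of Meyers [14].

## II. Preliminaries

### A. Norms and networks

A *network* is a symmetric, irreducible, stochastic matrix $W$, and $L=I-W$ is its Laplacian. It has *Metropolis weights* if $W_{ij}=1/\max\{d_i,d_j\}$ on the edges of a graph with degrees $d_i$. Up to a constant factor, these are the weights of [1].

We write $\|\cdot\|_p$ for the $\ell^p$ norm over agents and for the induced operator norm. Constants $C$ never depend on the network or the iteration number. Put
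$$\Sigma(\psi)=\{0\}\cup\{\mu\in\mathbb C\setminus\{0\}:|\arg\mu|\le\psi\}.$$

We use Spijker's inequality [15]: a rational function $R$ of degree at most $d$, without poles on a given circle, satisfies on that circle
$$\oint|R'(z)|\,|dz|\le2\pi d\max|R|.\tag{2.1}$$

### B. A family of lenses

**Definition 2.1.** For $0<t<1/2$ and $\beta\ge0$, let
$$\mathcal E_{t,\beta}=\left\{\frac{\cosh(\beta'+\mathrm i\theta)}{\cosh\beta}:\ |\beta'|\le(1-2t)\beta,\ \theta\in\mathbb R\right\},\qquad \Lambda_t=\bigcup_{\beta\ge0}\mathcal E_{t,\beta}.$$
Set $\vartheta_t=\arcsin(1-2t)$.

The lenses $\Lambda_t$ grow as $t$ decreases, and $\vartheta_{\gamma_*}=\pi/4$.

**Lemma 2.1.**

(a) $\Lambda_t$ is a compact convex subset of the closed unit disc, symmetric about both axes.

(b) $1-\Lambda_t\subset\Sigma(\vartheta_t)$. If $\psi<\vartheta_t$, then $1-\Lambda_t$ contains all sufficiently small points of $\Sigma(\psi)$.

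(c) If $t'<t$, there is $c>0$ such that $\operatorname{dist}(w,\mathbb C\setminus\Lambda_{t'})\ge c\min_\pm|w\pm1|$ for all $w\in\Lambda_t$.

*Proof.* Put $\tau=1-2t$, $S=\sinh^2\beta$ and $T=\sinh^2\tau\beta$. The set $\mathcal E_{t,\beta}$ is a filled ellipse with squared semi-axes
$$A^2=\frac{1+T}{1+S}\le1,\qquad B^2=\frac T{1+S}.\tag{2.2}$$
Both tend to zero as $\beta\to\infty$, which gives compactness.

Since $dT/dS=\tau\sinh(2\tau\beta)/\sinh(2\beta)$ decreases, $T$ is concave in $S$. With $u=1/(1+S)$, the functions $B^2=uT(1/u-1)$ and $A^2=u+B^2$ are therefore concave in $u$. Hence
$$\{(X,Y,u):0<u<1,\ X^2/A^2+Y^2/B^2\le1\}$$
is convex. The closure of its projection on the $(X,Y)$ plane is $\Lambda_t$, proving (a).

For $\beta>0$, the tangents from $1$ touch the ellipse at $A^2\pm\mathrm iB\sqrt{1-A^2}$. They make the angle $\arcsin\sqrt{T/S}$ with the real axis. This angle is at most $\vartheta_t$ and tends to $\vartheta_t$ as $\beta\to0$. For every small nonzero $\mu\in\Sigma(\psi)$, the point $1-\mu$ therefore lies on the chord between the tangency points when $\beta$ is small and $1-A^2=\operatorname{Re}\mu$. This proves (b).

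Near $\pm1$, assertion (c) follows from (b). Elsewhere it follows by compactness, since for $\beta>0$ both semi-axes strictly increase when $t$ decreases. ∎

### C. Functions of a network matrix

The first estimate uses a reduction to pairs of points, as in [12].

**Lemma 2.2.** If $2<p<\infty$ and $\zeta\notin\Lambda_{1/p}$, then
$$\|(\zeta-W)^{-1}\|_p\le1/\operatorname{dist}(\zeta,\Lambda_{1/p}).$$

*Proof.* Let $\|u\|_p=1$ and $u_i^*=\bar u_i|u_i|^{p-2}$. By symmetry of $W$, the number $\sum_i(Wu)_iu_i^*$ is a convex combination of the ratios
$$\frac{u_ju_i^*+u_iu_j^*}{|u_i|^p+|u_j|^p},$$
with weights $W_{ij}(|u_i|^p+|u_j|^p)/2$. If $u_j/u_i=e^{2\beta/p-\mathrm i\theta}$, the ratio is $\cosh((1-2/p)\beta+\mathrm i\theta)/\cosh\beta$. If just one entry vanishes, the ratio is zero.

By convexity, $\sum_i(Wu)_iu_i^*\in\Lambda_{1/p}$. Hölder's inequality gives $\|(\zeta-W)u\|_p\ge\operatorname{dist}(\zeta,\Lambda_{1/p})$. ∎

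We need two published estimates. Let $\mathcal A$ be nonnegative and self-adjoint on $L^2$ of a $\sigma$-finite space, with $e^{-u\mathcal A}$ contractive on every $L^q$ for $u\ge0$. Let $2<p<\infty$ and $\vartheta_{1/p}<\psi<\pi/2$. By [13, Theorem 1],
$$\|F(\mathcal A)\|_p\le C\sup_{\Sigma(\psi)}|F|\tag{2.3}$$
for $F$ bounded and continuous on $\Sigma(\psi)$ and holomorphic inside. As recorded in [13, §1], that theorem and [16, Theorem 5.3] also give R-sectoriality:
$$\Big\|\Big(\sum_j|\zeta_j(\zeta_j-\mathcal A)^{-1}v_j|^2\Big)^{1/2}\Big\|_p\le C\Big\|\Big(\sum_j|v_j|^2\Big)^{1/2}\Big\|_p,\qquad\zeta_j\notin\Sigma(\psi).\tag{2.4}$$
Both estimates apply to $\mathcal A=I\pm W$. Their constants are uniform over networks, because they also apply to countable direct sums.

**Lemma 2.3.** If $0<t'<t=1/p<1/2$, every polynomial $\phi$ satisfies
$$\|\phi(W)\|_p\le C\max_{\Lambda_{t'}}|\phi|,$$
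with $C$ depending only on $t$ and $t'$.

*Proof.* Normalize the maximum to one, and choose $\vartheta_t<\psi_1<\psi<\vartheta_{t'}$. Let
$$U=\{w\in\Lambda_{t'}:1-w,\ 1+w\in\Sigma(\psi)\}.$$
By Lemma 2.1, $\partial U$ meets $\Lambda_t$ only at $\pm1$. Within some distance $r_0$ of either point, it consists of two straight segments.

Split Cauchy's integral over $\partial U$ as $\phi=\phi_++\phi_-+\phi_0$. The terms correspond to the segments at $1$, the segments at $-1$, and the rest. Lemma 2.2 bounds $\phi_0(W)$.

The function $\phi_+(1-\mu)$ is holomorphic inside $\Sigma(\psi)$ and bounded on $\Sigma(\psi_1)$. Indeed, for $|\mu|\ge r_0/2$ the point $1-\mu$ stays away from its contour. For $|\mu|\le r_0/2$, use $\phi_+=\phi-\phi_--\phi_0$, which also extends $\phi_+$ continuously to $1$.

Thus (2.3) with $\mathcal A=I-W$ bounds $\phi_+(W)$. Taking $\mathcal A=I+W$ bounds $\phi_-(W)$ in the same way. ∎

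## III. The Distributed Optimization Model

The agents minimize $\sum_if_i(x)$. We write $g(x)=(\nabla f_i(x_i))_i$. Until Section V-C, the problem is
$$f_i(x)=\frac h2(x-c_i)^2,\qquad x\in\mathbb R,\quad h>0,\quad|c_i|\le1.\tag{3.1}$$
All internal variables start at zero. The solution is the mean of the $c_i$.

A method is *stationary linear* if each iteration applies the same finite sequence of linear combinations, multiplications by $W$, and gradient or proximal evaluations. Its coefficients do not depend on the network. On (3.1), it produces $x^k=\phi_k(W)c$, where $\phi_k(w)=e(w)^TK(w)^kv(w)$ for polynomial vectors $e,v$ and a polynomial matrix $K$. Consequently,
$$\Phi(z,w):=\sum_{k\ge0}\phi_k(w)z^{-k-1}=\frac{G(z,w)}{D(z,w)}\tag{3.2}$$
for coprime polynomials $G,D$, with $D$ monic in $z$.

**Definition 3.1.** The *overshoot* of the method is
$$M(N)=\sup_W\ \sup_{k\ge0}\|\phi_k(W)\|_\infty,$$
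where $W$ ranges over networks with at most $N$ agents. A point $w\in\mathbb C$ is *unstable* if $D(z,w)=0\ne G(z,w)$ for some $|z|>1$.

The worst error of any agent at any time differs from $M(N)$ by at most one. Instability may be verified from an unreduced fraction, since a common factor cannot vanish where the numerator does not. From now on,
$$s=z-1,\qquad\mu=1-w.$$

*Remark 3.1.* The weighted averaging method reads $x^{k+1}=(1-\alpha_kh)Wx^k+\alpha_khc$. Its iterates stay in $[-1,1]$ when $\alpha_kh\le1$. However, it needs diminishing steps to reach the solution.

## IV. The Overshoot Exponent

### A. Motivation

The spectrum of a network is real, so convergence depends only on real values of $w$. In the maximum norm, however, a large network can have complex approximate eigenvalues. If the method is unstable at such a value, a disturbance grows while it passes from many agents towards a few. The lenses measure how well $N$ agents can approximate each complex value.

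### B. Layered networks

**Lemma 4.1.** Let $w\in\Lambda_t\setminus\{\pm1\}$. As $N\to\infty$, there are networks with at most $N$ agents and complex vectors $u$ such that
$$\|u\|_\infty=1,\qquad\|(W-w)u\|_\infty\le N^{-t+o(1)}.$$
If $\psi<\vartheta_t$ and $1-w\in\Sigma(\psi)$ is sufficiently small, the networks can be chosen planar of degree at most five. Alternatively, they can be chosen with Metropolis weights.

*Proof.* Write $w=\cosh(\beta'+\mathrm i\theta)/\cosh\beta\in\mathcal E_{t,\beta}$ with $\beta>0$, and put $q=e^{2\beta}$. For $0\le j\le J$, the agents of layer $j$ are the $n_j=\lceil q^j\rceil$ intervals of the uniform partition of $[0,1]$.

Join intervals $I,I'$ in layers $j,j+1$ with weight $|I\cap I'|\,q^{j+1}/(1+q)$. An agent in layer $j$ gives the following and preceding layers, when they exist, the total weights
$$\frac{q^j}{n_j}\frac q{1+q}\qquad\text{and}\qquad\frac{q^j}{n_j}\frac1{1+q}.$$
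Put the remaining weight on the diagonal.

Take $u$ constant on layers, with $u_0=1$, and solve $(W-w)u=0$ successively on all layers but the last. This is a three-term recurrence independent of $J$. Its coefficients converge to those of
$$qu_{j+1}+u_{j-1}=(1+q)wu_j.$$
The limiting characteristic roots are $e^{-\beta\pm(\beta'+\mathrm i\theta)}$, of modulus at most $q^{-t}$. Using norms in which the limiting transfer matrix nearly attains its spectral radius, we obtain $|u_j|\le q^{-(t-o(1))j}$.

The residual is $O(|u_{J-1}|+|u_J|)$, and the number of agents is of order $q^J$. Normalizing $u$, whose norm is at least one, proves the first assertion.

For small $\mu\in\Sigma(\psi)$, the proof of Lemma 2.1(b) allows $q\le2$. Each interval then overlaps at most three intervals of the following layer and two of the preceding layer. The edges respect the order of the intervals, so the graph is planar.

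For Metropolis weights, join consecutive layers completely. In layers $j\le J-2$, with $n_{-1}=0$, the two total weights become
$$\frac{n_{j+1}}{n_j+n_{j+2}}\qquad\text{and}\qquad\frac{n_{j-1}}{n_{j-1}+n_{j+1}}.$$
Their limits are $\chi=(1+q)/(1+q^2)$ times the previous limits. The same argument, with a residual in the last two layers, applies if $1-\mu/\chi\in\mathcal E_{t,\beta}$. This holds when $\beta$ is small and $\chi(1-A^2)=\operatorname{Re}\mu$, again by the chord argument. ∎

### C. Theoretical analysis

**Lemma 4.2.** If $\Lambda_t\setminus\{\pm1\}$ contains an unstable point, then $M(N)\ge N^{t-o(1)}$. The networks of Lemma 4.1 realize this bound.

*Proof.* Let $D(z,w)=0\ne G(z,w)$ with $|z|>1$. Take $W,u$ from Lemma 4.1, with residual norm $\varepsilon_N$. We may assume that $M_W=\sup_k\|\phi_k(W)\|_\infty$ is finite. By (3.2) and analytic continuation,
$$G(z,W)=\Big(\sum_k\phi_k(W)z^{-k-1}\Big)D(z,W).$$
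The series has norm at most $M_W/(|z|-1)$.

Since $\|W\|_\infty=1$, each fixed polynomial $F$ satisfies $F(W)u=F(w)u+O(\varepsilon_N)$. Applying the identity to $u$ gives $|G(z,w)|\le C(1+M_W)\varepsilon_N$. ∎

**Theorem 4.3.** Suppose a stationary linear method has $0<M(2)<\infty$. Then
$$M(N)=N^{\gamma+o(1)},\qquad\gamma=\sup\{t\in(0,1/2):\Lambda_t\text{ contains an unstable point}\},$$
where $\sup\emptyset=0$.

*Proof.* Two-agent networks realize every eigenvalue in $[-1,1]$. Hence $|\phi_k|\le M(2)$ on that interval, and no point of it is unstable. Lemma 4.2 gives the lower bound. The spectral theorem gives $M(N)\le M(2)\sqrt N$, so it remains to consider $\gamma<1/2$.

Choose $\gamma<t''<t'<t<1/2$. The zeros of $D$ in $\mathbb C^2$ are not isolated, and only finitely many of them are zeros of $G$. Therefore $D(z,w)\ne0$ whenever $|z|>1$ and $w\in\operatorname{int}\Lambda_{t''}$.

Fix $|z|>1$ and $w\in\Lambda_{t'}\setminus\{\pm1\}$, and put $d=\min_\pm|w\pm1|$. Let $I\subset[-1,1]$ be the interval of length $d$ ending at the nearer of $\pm1$. Every point of $I$ is within $2d$ of $w$. By Lemma 2.1(c), every zero of $D(z,\cdot)$ is at distance at least $cd$ from $w$. Factoring this polynomial gives
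$$\max_I|D(z,\cdot)|\le C|D(z,w)|.$$
Lagrange interpolation at equally spaced points of $I$ gives $|G(z,w)|\le C\max_I|G(z,\cdot)|$. On $I$ we have $|G|\le M(2)|D|/(|z|-1)$. Together these yield
$$|\Phi(z,w)|\le C/(|z|-1),$$
with $C$ independent of $z$ and $w$.

We finish as in the proof of the Kreiss matrix theorem by LeVeque and Trefethen [17]. On the circle $|z|=1+1/(k+1)$,
$$\phi_k(w)=-\frac1{2\pi\mathrm i(k+1)}\oint z^{k+1}\partial_z\Phi(z,w)\,dz.$$
By (2.1), $|\phi_k|\le C$ on $\Lambda_{t'}$. Lemma 2.3 with $p=1/t$ now gives
$$\|\phi_k(W)c\|_\infty\le C\|c\|_p\le CN^t.$$
Let $t\downarrow\gamma$. ∎

### D. A barrier for exact methods

Consider methods of the form
$$x^k=K_0(W)\xi^k-\alpha g(x^k),\qquad\xi^{k+1}=K_1(W)\xi^k+K_2(W)g(x^k),\qquad\xi^0=0.\tag{4.1}$$
Here $K_0,K_1,K_2$ are real matrix polynomials of arbitrary compatible sizes and arbitrary degrees. The case $\alpha=0$ uses one gradient per iteration, and $\alpha>0$ uses one proximal step. The class contains EXTRA, and it contains DIGing after the current gradient is subtracted from the tracking variable.

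Call (4.1) *exact* if, for some $h>0$, it converges to the solution of (3.1) for all $c$ on all positive definite two-agent networks.

**Theorem 4.4.** Let (4.1) be exact. For every $t<\gamma_*$ and $h_0>0$, there is $h\in(0,h_0)$ such that $M(N)\ge N^{t-o(1)}$. This holds on planar networks of degree at most five, and also on networks with Metropolis weights.

*Proof.* We may assume $t>0$. Write
$$Z=\alpha-K_0(w)(zI-K_1(w))^{-1}K_2(w)=\frac{P(s,\mu)}{Q(s,\mu)},$$
with $P,Q$ coprime and $Q$ monic in $s$. Taking generating functions in (4.1) gives
$$\Phi=\frac{hP}{s(Q+hP)}.$$
Exactness gives $\phi_k(1)\to1$, and $\phi_k(w)\to0$ for $0<w<1$. By Abel's theorem, as $s\downarrow0$,
$$|Z(s,0)|\to\infty,\qquad Z(s,\mu)\to0\quad(0<\mu<1).\tag{4.2}$$

Fix $\pi/4<\psi<\vartheta_t$. By Lemma 4.2, it suffices to solve $Q+hP=0\ne P$ with $\operatorname{Re}s>0$, and with $h>0$ and $\mu\in\Sigma(\psi)\setminus\{0\}$ arbitrarily small.

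For a polynomial $F$ and $\omega>0$, let $v_F(\omega)$ be the minimum of $j\omega+l$ over its monomials $s^j\mu^l$. Let $F_\omega$ be the sum of the terms attaining this minimum. The function $v_F$ is concave and piecewise linear, and locally uniformly as $\epsilon\downarrow0$,
$$F(\epsilon^\omega s,\epsilon\mu)=\epsilon^{v_F(\omega)}\big(F_\omega(s,\mu)+o(1)\big).$$
Put $v=v_P-v_Q$. By (4.2), $v(\omega)$ is a negative multiple of $\omega$ near zero, and $v$ has positive slope for large $\omega$.

*Case 1: $Q_\omega$ has at least two terms for some $\omega\in(0,1)$.* Then $\omega=l/j$ in lowest terms, with $j\ge2$. Up to a monomial factor, $Q_\omega$ is a polynomial in $s^j/\mu^l$ with a nonzero root $\varrho$.

Choose $\mu\in\Sigma(\psi)\setminus\{0\}$ such that $\varrho\mu^l$ is not a negative real number. Its principal $j$th root has positive real part. By Hurwitz's theorem, $Q(\cdot,\epsilon\mu)$ has a zero with positive real part for every small $\epsilon$. For all but finitely many $\epsilon$, the polynomial $P$ does not vanish there. For all small $h>0$, a nearby zero of $Q+hP$ has the required properties.

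*Case 2: no such $\omega$ exists.* Then $v_Q$ is linear on $(0,1)$, so $v$ is concave there and $v(1)<0$. Since $v\to+\infty$, there is $\omega>1$ at which $v$ is negative and has positive slope, and at which both $P_\omega$ and $Q_\omega$ are monomials. Hence
$$Z(\epsilon^\omega s,\epsilon\mu)=\epsilon^{j\omega-l}\big(\varrho s^j\mu^{-l}+o(1)\big)$$
with $\varrho\ne0$ and integers $j\ge1$ and $l>j\omega$. In particular, $l\ge2$.

Choose $\psi'<\pi/2$ with $\psi'+2\psi>\pi$, and follow the path
$$s=e^{\mathrm i\psi'y},\qquad\mu=e^{-\mathrm i\psi y},\qquad-1\le y\le1.$$
The argument of $s^j\mu^{-l}$ increases by more than $2\pi$. For small $\epsilon$, the value $Z(\epsilon^\omega s,\epsilon\mu)$ therefore crosses the negative real axis. Its modulus tends uniformly to infinity as $\epsilon\downarrow0$. At a crossing, take $h=-1/Z$. ∎

**Theorem 4.5.** Consider DIGing with $V=(3I+W)/4$ and step $\alpha_0$:
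$$x^{k+1}=Vx^k-\alpha_0y^k,\qquad y^{k+1}=Vy^k+g(x^{k+1})-g(x^k),$$
where $x^0=0$ and $y^0=g(0)$. This method is exact, and $M(N)=N^{\gamma_*+o(1)}$ whenever $0<\alpha_0h\le1/4$.

*Proof.* Put $a=\alpha_0h$ and $\nu=\mu/4$. Then $\Phi=a/D$, where
$$D=(s+\nu)^2+as=(s+\rho_1^2)(s+\rho_2^2),\qquad\rho_{1,2}=\sqrt{a/4+\nu}\mp\sqrt a/2.$$
For $0\le\nu\le1/2$, we have $0\le\rho_1\le\rho_2\le1$ and $\rho_2^2\ge a$, with $\rho_1=0$ only at $\nu=0$. This gives exactness and $M(2)<\infty$.

If $w\in\Lambda_{\gamma_*}$, then $\nu\in\Sigma(\pi/4)$ and $|\nu|\le1/2$. By symmetry, assume $\operatorname{Im}\nu>0$. The numbers $\rho_1,\rho_2$ have the same imaginary part, their product is $\nu$, and $|\rho_1|\le|\rho_2|\le1$. Their arguments satisfy $0<\theta_2\le\theta_1$ and $\theta_1+\theta_2\le\pi/4$.

The condition $|1-\rho_j^2|\le1$ is equivalent to $|\rho_j|^2\le2\cos2\theta_j$. It holds whenever $\theta_j\le\pi/6$, and thus for $j=2$. If $\theta_1>\pi/6$, equality of the imaginary parts gives $\sin\theta_2\ge|\rho_1|/2$. Consequently,
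$$2\cos2\theta_1\ge2\sin2\theta_2\ge|\rho_1|\ge|\rho_1|^2.$$
No point of $\Lambda_{\gamma_*}$ is therefore unstable.

Conversely, $s=\mathrm i\epsilon$ and $\nu=\sqrt{-as}-s$ give unstable points with $\nu\to0$ and $\arg\nu\to-\pi/4$. Apply Lemma 2.1(b) and Theorem 4.3. ∎

## V. The Overshoot of PPCM

### A. Algorithm in detail

Take PPCM without set constraints, with a common primal step $1/r$ and constraint matrix $\ell L$, where $\ell>0$. Replace its multiplier $\lambda$ by $y=\ell L\lambda/r$, and let $\sigma$ be $\ell^2/r$ times its dual step. Starting from $x^0=y^0=0$, the iteration is as follows.

*Prediction step:*
$$\tilde x^k=x^k-g(x^k)/r+y^k,\qquad y^{k+1}=y^k-\sigma L^2\tilde x^k.$$

*Correction step:*
$$x^{k+1}=x^k-g(\tilde x^k)/r+y^{k+1}.$$

PPCM evaluates two gradients, so Theorem 4.4 does not cover it. Put
$$a=h/r,\qquad m=a(1-a),\qquad b=\sigma\mu^2,$$
and assume throughout that $0<a<1$ and $0<\sigma\le1/4$.

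Write $g(x^k)=h(x^k-e^k)$ and $g(\tilde x^k)=h(\tilde x^k-\tilde e^k)$. Eliminating $y$ shows that the causal linear map $(e,\tilde e)\mapsto(x,\tilde x)$ has transfer matrix
$$H(z,w)=\frac aD\begin{pmatrix}-(as+zb)&s+b\\s^2&(1-a)s\end{pmatrix},\qquad D=s(s+m)+b\big((2-a)z-1\big).\tag{5.1}$$
For (3.1), both inputs equal $c$, and
$$\Phi=a(1-a-b)/D.\tag{5.2}$$

### B. Least squares

**Lemma 5.1.** If $w\in\Lambda_{\gamma_*}\setminus\{1\}$, then $\operatorname{Re}\mu^{-2}\ge1/4$.

*Proof.* The real case is immediate. Otherwise write $w=A\cos\theta+\mathrm iB\sin\theta$ as in (2.2), with $S=\sinh^2\beta$ and $0<T\le\sinh^2(\beta/\sqrt2)$.

Comparison of Taylor coefficients gives $T\le(S+\beta^2)/4$. Since $S\ge\beta^2+\beta^4/3\ge3\beta^2-4$, it follows that $B^2\le1/3$.

Next, differentiation shows that $2\sinh\beta+\tanh\beta\ge3\beta$. Convexity of the square then gives $3\beta^2\le2S+S/(1+S)$. Therefore
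$$E:=1-A^2-B^2=\frac{S-2T}{1+S}\ge\frac{S-\beta^2}{2(1+S)}\ge\frac{S^2}{6(1+S)^2}\ge\frac23B^4.$$

Put $\mu=X+\mathrm iY$, $R=X^2-Y^2$ and $d=A-\cos\theta$. Then
$$R=E\sin^2\theta+d^2,\qquad X=1-A^2+Ad.$$
By Cauchy–Schwarz,
$$X^2Y^2\le RB^2\left(\frac{(1-A^2)^2}E+A^2\right)=RB^2\left(1+B^2+\frac{B^4}E\right)\le\frac{17}{18}R.$$
We must prove $|\mu|^4\le4R$, where $0\le R\le4$.

- If $R\le2/9$, then $|\mu|^4=R^2+4X^2Y^2\le4R$.
- If $2/9\le R\le2$, then $|\mu|^2=R+2Y^2\le R+2/3\le2\sqrt R$.
- If $2\le R\le4$, put $u=X+|Y|$. Since $\sqrt R\le u\le1+\sqrt{A^2+B^2}\le2$, we get $|\mu|^2=(u^2+R^2/u^2)/2\le2+R^2/8\le2\sqrt R$.

In the last two cases, the final inequality follows from convexity and the values at the endpoints. ∎

**Theorem 5.2.** On (3.1), PPCM has overshoot $N^{\gamma(a,\sigma)+o(1)}$, with the following properties.

(a) $\gamma(a,\sigma)\ge\gamma_*$, and $\gamma(a,\sigma)\to1/2$ as $a\to0$ with $\sigma$ fixed. These lower bounds hold on planar networks of degree at most five, and also on networks with Metropolis weights.

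(b) $\gamma(a,\sigma)=\gamma_*$ if
$$\sigma\le\frac{a^2}{4-2a}.\tag{5.3}$$

*Proof.* For $w\in[-1,1]$, we have $0\le b\le1$. The monic quadratic $D(\cdot,w)$ satisfies
$$D(1,w)\ge0,\qquad D(-1,w)>0,\qquad|D(0,w)|\le1-m.$$
Its roots thus lie in the closed unit disc, and in the open disc if $b>0$. The smaller root has modulus at most $\sqrt{1-m}$. Expanding (5.2) gives $M(2)<\infty$, so Theorem 4.3 applies.

At $z=1+\mathrm i\epsilon$, the equation $D=0$ reads
$$b=\frac{\epsilon(\epsilon-\mathrm im)}{1-a+\mathrm i(2-a)\epsilon}.$$
As $\epsilon\downarrow0$, the number $\mu=\sqrt{b/\sigma}$ tends to zero with argument tending to $-\pi/4$. If instead $a\to0$ first and then $\epsilon\downarrow0$, both its modulus and its argument tend to zero. The numerator in (5.2) is nonzero at these points. Lemmas 2.1(b), 4.1 and 4.2 prove (a).

For (b), write $D=s(s+m)(1-b\Psi(z))$, where
$$\Psi(z)=-\frac{(2-a)z-1}{s(s+m)}=-\frac1{as}+\frac{(1-a)^2}{a(s+m)}.$$
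If $|z|\ge1$ and $z\ne1$, then $\operatorname{Re}(1/s)\ge-1/2$ and $|s+m|>m$. Hence
$$\operatorname{Re}\Psi(z)<\frac1{2a}+\frac{1-a}{a^2}=\frac{2-a}{2a^2}\le\frac1{4\sigma}.$$
Lemma 5.1 gives $\operatorname{Re}(1/b)\ge1/(4\sigma)$ on $\Lambda_{\gamma_*}\setminus\{1\}$. Consequently,
$$D(z,w)\ne0\qquad(|z|\ge1,\ z\ne1,\ w\in\Lambda_{\gamma_*}).\tag{5.4}$$
Theorem 4.3 proves (b). ∎

*Remark 5.1.* The defaults of [1, Algorithm 1] give $\ell=0.3$, $\sigma=0.0729$ and initial $r=1$. For $h=1/2$, its adaptive test quotient is $\sqrt{2.5}/2\in(0.5,0.9)$ whenever it is defined, so no agent changes $r$. Condition (5.3) becomes $0.0729\le1/12$. That algorithm, run without its stopping test, therefore has exponent exactly $\gamma_*$.

*Remark 5.2.* Replacing $L^2$ by $L$ in the prediction step gives $b=\sigma\mu$. Since $\operatorname{Re}(1/\mu)\ge1/2$ for $|w|\le1$, $w\ne1$, the same proof gives exponent zero when $\sigma\le a^2/(2-a)$. This remedy requires the dual step to be matched to the curvature.

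### C. Smooth strongly convex costs

Now let each $f_i:\mathbb R^n\to\mathbb R$ be $(1-\delta)h$-strongly convex with $(1+\delta)h$-Lipschitz gradient, where $0\le\delta<1$. Its minimizer $c_i$ satisfies $\|c_i\|\le1$. Every smooth strongly convex problem has this form after rescaling. We assume (5.3).

For sequences of agent vectors, define
$$\|v\|_{p,\kappa}=\Big(\sum_i\Big(\sum_{k\ge0}(k+1)^{2\kappa}\|v_i^k\|^2\Big)^{p/2}\Big)^{1/p}.$$
Each entry of (5.1) acts on such sequences by convolution in time. Take the supremum of its operator norm over all networks and dimensions. Let $\Gamma_{p,\kappa}$ be the larger row sum of these four numbers.

**Lemma 5.3.**

(a) $\Gamma_{p,0}<\infty$ for $2\le p<1/\gamma_*$, and $\limsup_{p\downarrow2}\Gamma_{p,0}\le\Gamma_{2,0}$.

(b) $\Gamma_{2,\kappa}\le\Gamma_{2,0}+C\kappa$ for $0\le\kappa\le1/4$.

(c) If $a\le1/32$, then $\Gamma_{2,0}\le1+C_0a$ for an absolute constant $C_0$.

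*Proof.* (a) For $|z|=1$, $z\ne1$, choose $\zeta$ with $\sigma\zeta^2=1/\Psi(z)$, and put
$$R=\frac{\zeta^2}{\zeta^2-\mu^2}=\frac12\left(\frac\zeta{\zeta-\mu}+\frac{-\zeta}{-\zeta-\mu}\right).$$
Then $s/D=R/(s+m)$ and $b/D=(1-R)/((2-a)z-1)$. Every entry of $H(z,W)$ is thus a combination of $I$ and $\pm\zeta(\pm\zeta-L)^{-1}$ with bounded scalar coefficients. By Plancherel's theorem in time, it suffices to prove an estimate of the form (2.4) for these resolvents.

As $z\to1$, we have $\sigma\zeta^2\sim-as$, so $|\arg(\pm\zeta)|$ approaches $\pi/4$ or $3\pi/4$. Since $\vartheta_{1/p}<\pi/4$, estimate (2.4) applies on a small arc around $1$.

On the remaining arc, (5.4) shows that $1\mp\zeta$ ranges over a compact set disjoint from $\Lambda_{1/p}$. By Lemma 2.2, finitely many discs cover this set, on each of which the resolvent has a Neumann series that converges geometrically and uniformly over networks. Each term is a scalar function times a fixed matrix. A fixed matrix extends to Hilbert-space-valued $\ell^p$ with the same norm, by the Marcinkiewicz–Zygmund theorem. Summing the series proves finiteness.

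For $p=2$, use the spectral theorem in place of these resolvent estimates. The assertion about $p\downarrow2$ follows from Riesz–Thorin interpolation for Hilbert-space-valued $\ell^p$.

(b) For $w\in[-1,1]$, each entry of $H(\cdot,w)$ has degree at most two and is uniformly bounded on the unit circle. Integration by parts and (2.1) bound its $k$th convolution coefficient by $C/(k+1)$.

Conjugation by the time weight multiplies the kernel at times $j\le k$ by $u^\kappa$, where $u=(k+1)/(j+1)$. We have
$$u^\kappa-1\le4\kappa(u^{1/4}-1)\le4\kappa u^{1/4}(1-1/u).$$
The change in the kernel therefore has norm at most $C\kappa(k+1)^{-3/4}(j+1)^{-1/4}$. Schur's test with the sequence $(k+1)^{-1/2}$ bounds the corresponding operator by $C\kappa$.

(c) Let $|z|=1$ and $w\in[-1,1]$. By (5.3), $0\le b\le4a^2/3$. If $|s|\ge4a$, then
$$|D|\ge|s|^2-a|s|-5b\ge|s|^2/3.$$
If $0<|s|\le4a$, then
$$\operatorname{Re}(D/s)=m-|s|^2/2+b(3-a)/2\ge a(1-9a).$$
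In both cases, $|as/D|\le1+O(a)$ and $|s^2/D|=O(1)$. The definition of $D$ and the bound $|(2-a)z-1|\ge1-a$ then give $|b/D|=O(1)$. The first column of $H$ is thus $O(a)$, and the entries of the second have modulus at most $1+O(a)$. ∎

**Theorem 5.4.** Under the assumptions of this subsection, the following bounds hold for every network, agent and iteration. The constants do not depend on $n$ or on the individual costs.

(a) For every $\varepsilon>0$ there is $\delta_0=\delta_0(a,\sigma,\varepsilon)>0$ such that $\delta\le\delta_0$ implies
$$\|x_i^k\|\le CN^{\gamma_*+\varepsilon}.$$

(b) There is an absolute constant $c_0>0$ such that, for every $\delta<1$ and $a\le c_0(1-\delta)$,
$$\|x_i^k\|\le CN^{1/2-\varepsilon}$$
for some $\varepsilon=\varepsilon(a,\sigma,\delta)>0$.

*Proof.* We show that
$$\delta\max\{\Gamma_{2,0},\Gamma_{p,0}\}<1\quad\Longrightarrow\quad\|x_i^k\|\le CN^{1/p}\log(2N).\tag{5.5}$$
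Both assertions then follow from Lemma 5.3(a),(c), taking $p$ close to $1/\gamma_*$ for (a) and close to $2$ for (b).

Extend all sequences by zero to negative times, and write $\Delta_lv^k=v^k-v^{k-l}$. The map $x\mapsto x-\nabla f_i(x)/h$ is $\delta$-Lipschitz, and its value at zero has norm at most two. Hence
$$\|\Delta_le_i^k\|\le\delta\|\Delta_lx_i^k\|+2\cdot\mathbf1_{\{0\le k<l\}},$$
and the same holds with tildes.

The linear map (5.1) is causal and commutes with $\Delta_l$. Whenever $\delta\Gamma_{p,\kappa}<1$, we may truncate at a finite time, absorb the terms containing $\delta$, and remove the truncation. This gives
$$\|\Delta_lx\|_{p,\kappa}\le CN^{1/p}l^{1/2+\kappa}.\tag{5.6}$$
Estimate (5.6) applies to $(p,0)$ and, by Lemma 5.3(b), to $(2,\kappa)$ for some $\kappa>0$.

Fix $i$ and $k$. For $l=1,2,4,\ldots$, put $\bar x_l=l^{-1}\sum_{k-l<j\le k}x_i^j$. Then $\bar x_1=x_i^k$, and
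$$\bar x_l-\bar x_{2l}=\frac1{2l}\sum_{k-l<j\le k}\Delta_lx_i^j.$$
By Cauchy–Schwarz and (5.6), this difference has norm at most $CN^{1/p}$. For $l\le(k+1)/2$, its norm is also at most $C\sqrt N\,(l/(k+1))^\kappa$.

For the first dyadic $l>k$, we have $\Delta_lx_i^j=x_i^j$ for all $j\le k$, so $\|\bar x_l\|\le CN^{1/p}$. Sum the differences up to this scale. The first bound handles the $O(\log 2N)$ scales with $l>(k+1)N^{-1/\kappa}/2$. By the second bound, all smaller scales together contribute $O(1)$. This proves (5.5). ∎

## VI. Conclusion

Convergence in a norm of the whole network does not keep individual agents within a bounded distance of their data. For stationary linear methods on the least-squares model, the growth exponent is determined by where the unstable set first meets an explicit family of lenses. On a problem of condition number one, PPCM with its default parameters has exponent $(2-\sqrt2)/4$. This is also the best exponent that an exact method of the form (4.1) can guarantee for all curvatures. For general smooth strongly convex costs, small steps keep the exponent of PPCM below $1/2$.

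These are asymptotic worst-case statements, and the constants have not been optimized. We have not determined the exact exponent for each condition number, treated private constraint sets in the upper bounds, or extended the barrier to all methods with several gradient evaluations per iteration.
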